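# Cyclic Coordinate Descent Needs Almost No Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate descent that shuffles the coordinates and then reuses the same order for many epochs. On every convex quadratic, one shuffle suffices: the average of the first $K$ epoch iterates attains the $1/K$ rate of stochastic coordinate descent, with the same constant up to a power of $\log n$, where $n$ is the number of variables. If the order is redrawn every $p$ epochs, the last iterate reaches relative accuracy $\epsilon$ in $\tilde O((\kappa+p)\log(1/\epsilon))$ epochs, where $\kappa$ is the coordinate condition number. The factor of order $n^2$ that separates cyclic from stochastic coordinate descent is therefore removed by $\tilde O(\log(1/\epsilon))$ shuffles in the entire run. The second result also holds for lock-free execution with adversarial, inconsistent reads.

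**Keywords:** Coordinate Descent, Gauss–Seidel, Random Permutations, Asynchronous Parallel Optimization

## 1 Introduction

This paper concerns the convex quadratic problem
$$
\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TQx-b^Tx,\qquad Q\succeq0. \tag{1}
$$
Least squares, ridge regression and semidefinite linear systems have this form. Coordinate descent on (1) includes the Gauss–Seidel and Kaczmarz methods.

Liu et al. (2015) analyzed an asynchronous coordinate method, AsySCD, in which each update samples its coordinate independently. Their code instead runs through a shuffled list, and reshuffles only every $p$ epochs. They observed about the same convergence for $p=10$ as for $p=1$, and advised a large $p$ for large problems because shuffling is costly.

Existing theory does not support this advice. Between shuffles the method is cyclic coordinate descent, which can be slower than the stochastic method by a factor of order $n^2$ (Sun and Ye, 2021). The Hessian in that example is invariant under permutations, so every order has the same poor asymptotic rate. A guarantee for freshly shuffled epochs covers one epoch in $p$, and so loses a factor $p$.

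We show that the advice is correct for every problem (1), up to logarithmic factors. A fixed order may have very slow directions, but an error vector that is independent of the order is unlikely to be concentrated on them. We prove three results.

- After **one shuffle**, the averaged iterate converges at the sublinear rate of the stochastic method (Theorem 1).
- With **period $p$**, the last iterate converges linearly, and $p$ is added to the condition number instead of multiplying it (Theorem 4).
- The linear rate persists under **asynchronous execution**, for delays of the order allowed by Liu et al. The delays may depend on the coordinates, and reads may be inconsistent (Theorem 6).

The first two results assume nothing about the interaction between coordinates.

Section 2 discusses earlier work and Section 3 states the algorithm. Sections 4 and 5 treat a single shuffle and periodic shuffling. Section 6 shows what cannot be improved, and Sections 7 and 8 give extensions and open questions. Proofs are in the appendices.

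### Notation and Assumption

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_M^2=v^TMv$.
- $L_{\max}=\max_iQ_{ii}$, $L_{\rm res}=\max_i\|Qe_i\|$ and $L=\|Q\|$. Thus $L_{\max}\le L_{\rm res}\le L\le nL_{\max}$.
- $l$ is the smallest positive eigenvalue of $Q$, which is the essential strong convexity parameter of Liu et al. We put $\kappa=L_{\max}/l$.
- $f^*$ is the optimal value, $F_0=f(x_0)-f^*$, and $R_0$ is the distance from $x_0$ to the solution set.
- $\omega=\ln(en)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We assume that $Q\ne0$, that (1) has a solution, and that $Q$, $b$ and $x_0$ are fixed before any order is drawn.

## 2 Related Work

For *stochastic coordinate descent*, Leventhal and Lewis (2010), Nesterov (2012) and Lu and Xiao (2015) established rates governed by $L_{\max}$. The error after $K$ epochs is $O((L_{\max}R_0^2+F_0)/K)$, and $O((1+\kappa)\log(1/\epsilon))$ epochs give relative accuracy $\epsilon$. These are our benchmarks.

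For *cyclic coordinate descent*, the known bounds involve $L$ (Beck and Tetruashvili, 2013; Sun and Hong, 2015). On quadratics they lose a factor $(L/L_{\max})^2$, up to logarithms. This factor can be of order $n^2$, and Sun and Ye (2021) showed that such a loss occurs. Oswald and Zhou (2017) studied shuffled and preshuffled SOR. Their bounds remove a logarithm but keep the dependence on $L$.

*Reshuffling in every epoch* was analyzed on structured quadratics by Lee and Wright (2019) and Wright and Lee (2020), and is the subject of the recent preprint arXiv:2612.09654. We claim no novelty for $p=1$. Reusing the order creates a different difficulty: after the first epoch, there is no fresh randomness over which to average. A single shuffle has been analyzed for *stochastic gradient methods* (Mishchenko et al., 2020), with steps that must be small to reach high accuracy. We allow full coordinate steps. We know of no earlier bound for a reused order that matches the stochastic rates, up to logarithms, on all quadratics.

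Among *asynchronous methods*, Avron et al. (2015), Liu et al. (2015), Liu and Wright (2015) and Carson and Ma (2026) sample coordinates independently. Cheung et al. (2021) do so too, and obtain linear speedup on quadratics for delays $O(\sqrt nL_{\max}/L_{\rm res})$ without assuming that delays are independent of the coordinates. Sun et al. (2017) cover deterministic orders, with steps that shrink with the delay and with $L$.

Our proofs borrow several *tools*. Following a resolvent along a martingale up to a stopping time is a technique of random matrix theory; see von Soosten and Warzel (2019). Lemma 8 uses decoupling by a random partition, as in Bourgain and Tzafriri (1987). Lemma 9 is a leave-one-out stability argument of the kind that Sherman et al. (2021) apply to random orders. The new ingredient is Theorem 3.

## 3 Algorithm

The run is divided into periods of $p$ epochs, and each epoch updates every coordinate once.

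> **Algorithm 1** (one period). Input: $x_0$, steplength $\gamma\in(0,1]$, length $p$.
>
> 1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,n\}$.
> 2. For $j=0,\dots,pn-1$, put $i(j)=\pi(1+(j\bmod n))$ and
> $$\delta_j=-\frac{\gamma}{L_{\max}}\nabla_{i(j)}f(\hat x_j),\qquad x_{j+1}=x_j+\delta_je_{i(j)}.$$
> 3. Return $x_{pn}$.

Each period starts from the output of the previous one and draws its order independently of the past. In the *serial* method, $\hat x_j=x_j$.

In the *asynchronous* method, cores take the indices $j$ in turn, read the shared vector without locks, and add $\delta_j$ atomically. They synchronize only to reshuffle. We say that the delay is at most $\tau$ if
$$
\hat x_j=x_0+\sum_{d\in J(j)}\delta_de_{i(d)},\qquad \{d:d<j-\tau\}\subseteq J(j)\subseteq\{d:d\le j+\tau,\ d\neq j\}. \tag{2}
$$
An adversary who knows the problem, the current order and the history may choose the sets $J(j)$. The vector $\hat x_j$ need never have existed in memory.

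## 4 Single Shuffle Case

Here the order is drawn once and never changed.

**Theorem 1.** *Run the serial method for $K$ epochs in one random order, and let $\bar x_K=\frac1K\sum_{k=1}^Kx_{kn}$. Then*
$$
\mathbb Ef(\bar x_K)-f^*\le C\left(\frac1\gamma+\omega^5\right)\frac{L_{\max}R_0^2+F_0}{K}. \tag{3}
$$

After the same number of updates, the bound of Liu et al. for independent sampling is $(L_{\max}R_0^2+F_0)/(K+1)$. For constant $\gamma$, the two bounds differ only by $O(\omega^5)$. Neither $L$ nor $L_{\rm res}$ appears in (3).

Since $R_0^2\le2F_0/l$, restarting gives a linear rate.

**Corollary 2.** *Let $\gamma=1$ and $K=\lceil C\omega^5(1+\kappa)\rceil$. After every $K$ epochs, restart from $\bar x_K$ with a new order. Then $\lceil\log_2(1/\epsilon)\rceil$ shuffles give expected error at most $\epsilon F_0$.*

All our upper bounds rest on one estimate. Scale $f$ so that $L_{\max}=1$. Let $T_{ik}=Q_{ik}$ if $k$ precedes $i$ in the order $\pi$, and $T_{ik}=0$ otherwise. The symmetric part of $T$ does not depend on $\pi$, so the order acts only through the skew-symmetric matrix
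$$S=\tfrac12(T-T^T).$$

**Theorem 3.** *There is an absolute constant $C_0\ge10^7$ such that the following holds with $\Lambda=C_0\omega^3$. Suppose that $L_{\max}=1$. For every fixed symmetric $M\succeq\Lambda(I+Q)$ and every fixed vector $u$,*
$$
\mathbb E\,\|(M+S)^{-1}Su\|_M^2\le1200\,\omega^2\,\|u\|_{I+Q}^2. \tag{4}
$$

This is not a perturbation bound, since $\|S\|$ and $\mathbb E\|Su\|^2/\|u\|^2$ can both be of order $n$. The proof reveals the order one coordinate at a time, treating the unrevealed coordinates as one symmetric block. Each revelation then changes a single row of the matrix, and the large terms in the change of the resolvent have a favorable sign.

## 5 Periodic Shuffle Case

We now turn to the last iterate, with no averaging. Define
$$\theta_p=\min\left\{\frac{p}{\omega^7\kappa},\ \frac1{\omega^3}\right\},$$
and let $x^{(m)}$ be the output of the $m$th period.

**Theorem 4.** *For every $p\ge1$ and $\gamma\in(0,1]$, the serial method satisfies*
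$$\mathbb Ef(x^{(m)})-f^*\le(1-c\gamma\theta_p)^mF_0 .$$

The guaranteed progress in a period thus grows in proportion to its length, until that length is about $\kappa$. Markov's inequality gives the following complexity bound.

**Corollary 5.** *Let $\gamma=1$ and $\epsilon,\eta\in(0,\frac12]$. With probability at least $1-\eta$, the error is at most $\epsilon F_0$ after*
$$C\,(\omega^7\kappa+\omega^3p)\,\log\frac1{\epsilon\eta}$$
*epochs. For $p=\lceil\omega^4\kappa\rceil$, the run uses $O(\omega^3\log\frac1{\epsilon\eta})$ shuffles.*

The last result of this section is a high-probability bound for the asynchronous method.

**Theorem 6.** *Let $n\ge5$, $m\ge1$ and $\eta\in(0,1)$. Suppose that (2) holds with*
$$\tau\le\frac{\sqrt n\,L_{\max}}{L_{\rm res}},\qquad \gamma\le\frac1{24+4\ln(2nm/\eta)} .$$
*Then, for every $p\ge1$, with probability at least $1-\eta$,*
$$f(x^{(m)})-f^*\le\frac2\eta(1-c\gamma\theta_p)^mF_0 .$$

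The bound does not depend on $\tau$. When $L_{\rm res}/L_{\max}$ is bounded and $\tau$ is proportional to the number of cores, it gives linear speedup, up to logarithms, on $O(\sqrt n)$ cores. This is the range found by Liu et al. for independent sampling.

## 6 Examples

One well-conditioned problem shows the limits of Theorem 1.

**Proposition 7.** *Let $Q=\frac12(I+\mathbf 1\mathbf 1^T)$ and $b=0$, so that $L_{\max}=1$, $\kappa=2$ and $f^*=0$. Run the serial method with $\gamma=1$ for $K\le n/50$ epochs in a single order.*

*(a) Let $4\mid n$, and let $x_0$ consist of $n/2$ entries $+1$ followed by $n/2$ entries $-1$. In the natural order, $f(\bar x_K)\ge F_0/6$.*

*(b) Let $x_0=e_1-e_2$. In a random order,*
$$\mathbb Ef(x_{Kn})\ge\frac1{180\sqrt K},\qquad \mathbb Ef(\bar x_K)\ge\frac1{180K}.$$

By (a), the one shuffle in Theorem 1 is necessary. By (b), so is the averaging, and the rate $1/K$ cannot be improved even when $\kappa=2$. In particular, these iterates do not attain the stochastic linear rate without some reshuffling.

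## 7 Extension

Rescaling the variables so that $Q$ has unit diagonal makes $\gamma=1$ an exact coordinate minimization. Theorems 1 and 4 therefore apply to the Gauss–Seidel method, with constants computed from the rescaled matrix.

They also apply to the Kaczmarz method for a consistent system $a_i^Tw=b_i$, $i=1,\dots,n$, with $\|a_i\|=1$. Let $A$ have columns $a_i$. Started at $w=0$, this method is coordinate descent on (1) with $Q=A^TA$ and $w=Ax$. Moreover $f(x)-f^*=\frac12\|w-w^*\|^2$, where $w^*$ is the least-norm solution. Corollary 5 then gives the rate of Strohmer and Vershynin (2009), up to logarithms, with only $O(\omega^3\log\frac1{\epsilon\eta})$ reorderings of the equations.

## 8 Conclusion

On convex quadratics, almost all the randomness in stochastic coordinate descent can be removed. One shuffle gives the sublinear rate. Polylogarithmically many give the linear rate, including under asynchronous execution.

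Our proofs use the linearity of the gradient, and do not cover separable constraints or nonquadratic objectives. Theorem 6 uses a global shuffle and a logarithmically damped step, whereas the code of Liu et al. partitions the coordinates among cores and takes $\gamma=1$. We have not optimized constants or logarithms, and we do not know whether any logarithm is necessary in Theorems 1 and 4.

## Appendix A. Proof of the Resolvent Estimate

In all appendices we scale so that $L_{\max}=1$, and translate so that the solution nearest to $x_0$ is $0$. Then $f(x)-f^*=\frac12\|x\|_Q^2$. Write $Q=A^TA$, where $A$ is $n\times n$ with columns $a_j$, so that $\|a_j\|\le1$. For a set $R$ of coordinates, $A_R$ is $A$ with the columns outside $R$ set to zero.

If $N$ has symmetric part $P\succ0$ and $y=N^{-1}v$, then $\|y\|_P^2=\langle y,v\rangle$. Hence
$$\|N^{-1}v\|_P\le\|v\|_{P^{-1}},\qquad\|N^{-1}\|\le1/\lambda_{\min}(P). \tag{5}$$

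Fix $M\succeq\Lambda(I+Q)$ and put $\mu_j=(M^{-1})_{jj}\le1/\Lambda$. In this appendix $C$ and $c$ do not depend on $C_0$, which is chosen last.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_j$ be independent, centered $d_1\times d_2$ matrices with $\|Z_j\|\le\beta$. Suppose that $\|\sum\mathbb EZ_jZ_j^T\|$ and $\|\sum\mathbb EZ_j^TZ_j\|$ are at most $\sigma^2$. Then
$$\mathbb P\Big(\big\|\textstyle\sum Z_j\big\|\ge s\Big)\le(d_1+d_2)\exp\left(-\frac{s^2/2}{\sigma^2+\beta s/3}\right).$$
For $d_1,d_2\le n$, it follows that $\|\sum Z_j\|\le C(\sigma\sqrt\omega+\beta\omega)$ except with probability $(en)^{-20}$.

**Lemma 8.** *Let $R$ be a uniformly random set of $k$ coordinates. If $C_0$ is large enough, then except with probability $(en)^{-5}$,*
$$
\|A_R^Tr\|_{M^{-1}}^2\le\frac76\Big(\sum_{j\in R}\mu_j\langle a_j,r\rangle^2+\frac14\|r\|^2\Big)\quad\text{for all }r. \tag{6}
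$$

*Proof.* First let $R$ contain each coordinate independently with probability $\nu=k/n$. Put $\zeta_j=1_{j\in R}-\nu$, $\epsilon_0=10^{-3}$, and
$$H=\nu\sum_j\mu_ja_ja_j^T+\tfrac14I,\qquad c_j=H^{-1/2}a_j,\qquad v_j=M^{-1/2}e_j .$$
Then
$$\|c_j\|\le2,\qquad \nu\sum_j\mu_jc_jc_j^T\preceq I,\qquad\|v_j\|^2=\mu_j,\qquad\sum_jv_jv_j^T\preceq I/\Lambda .$$
For a set $U$ let $Z_U=\sum_{j\in U}\zeta_jv_jc_j^T$, and let $Z$ be the full sum.

Fix $U$. Bernstein's inequality with $\sigma^2=1$ and $\beta=2\Lambda^{-1/2}$ gives $\|Z_U\|\le C\sqrt\omega$. With $\sigma=\beta=2\sqrt{\mu_i/\Lambda}$, it gives $\|Z_U^Tv_i\|\le C\omega\sqrt{\mu_i/\Lambda}$ for each $i$. Condition on $(\zeta_j)_{j\in U}$ satisfying these bounds, and apply the inequality to
$$Z_U^TZ_{U^c}=\sum_{i\notin U}\zeta_i(Z_U^Tv_i)c_i^T .$$
Here $\sigma^2\le C\omega^2/\Lambda$ and $\beta\le C\omega/\Lambda$. So $\|Z_U^TZ_{U^c}\|\le C\sqrt{\omega^3/\Lambda}\le\epsilon_0$, except with total probability $(n+2)(en)^{-20}$. This norm never exceeds $n^2$.

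Averaging over a uniformly random subset $U$ gives
$$Z^TZ=\sum_j\zeta_j^2\mu_jc_jc_j^T+4\,\mathbb E_U\,Z_U^TZ_{U^c}.$$
By Markov's inequality applied to $\mathbb E_U(\|Z_U^TZ_{U^c}\|-\epsilon_0)_+$, the last term has norm at most $8\epsilon_0$, except with probability $\epsilon_0^{-1}n^2(n+2)(en)^{-20}$.

Two more applications of Bernstein's inequality, with $\sigma^2=\beta=4/\Lambda$, give
$$\Big\|\sum_j(\zeta_j^2-\mathbb E\zeta_j^2)\mu_jc_jc_j^T\Big\|\le\epsilon_0,\qquad\Big\|\sum_j\zeta_j\mu_jc_jc_j^T\Big\|\le\epsilon_0 .$$
The first bound yields $\|Z\|^2\le1+9\epsilon_0$. The matrix $M^{-1/2}A_R^TH^{-1/2}$ differs from $Z$ by $\nu M^{-1/2}A^TH^{-1/2}$, whose norm is at most $2\Lambda^{-1/2}\le\epsilon_0$. Hence $\|A_R^Tr\|^2_{M^{-1}}\le1.02\|r\|_H^2$. The second bound yields $(1-\epsilon_0)H\preceq\sum_{j\in R}\mu_ja_ja_j^T+\frac14I$. Together they imply (6).

Finally, condition on $|R|=k$. This event has probability at least $1/(n+1)$, because $k$ is the mode of $|R|$. The conditional failure probability is therefore below $(en)^{-5}$. ∎

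*Proof (Theorem 3).* By homogeneity, assume $\|u\|_{I+Q}\le1$. Keep $\epsilon_0=10^{-3}$.

**Step 1: revealing the order.** At time $t=0,\dots,n$, let $R$ be the complement of $\{\pi(1),\dots,\pi(t)\}$. Let $S_t$ be $S$ with its $R\times R$ block set to zero, and define
$$N_t=M+\tfrac12A_R^TA_R+S_t,\qquad G=N_t^{-1}.$$
These matrices are determined by $\pi(1),\dots,\pi(t)$. We have $N_0=M+Q/2$ and $N_n=M+S$.

Given the past, $j=\pi(t+1)$ is uniform on $R$. For $i\in R\setminus\{j\}$, the changes in the symmetric and skew parts cancel in entry $(i,j)$ and add in entry $(j,i)$. Thus only row $j$ changes:
$$N_{t+1}=N_t-e_js_j^T,\qquad s_j=A_R^Ta_j-\tfrac12Q_{jj}e_j. \tag{7}$$

Define
$$y=GMu,\qquad\tilde y=G^TMu,\qquad r=A_Ry,\qquad\tilde r=A_R\tilde y,\qquad X=\|r\|^2 .$$
The number $\langle Mu,y\rangle=\langle Mu,\tilde y\rangle$ equals both $\|y\|_M^2+\frac12\|r\|^2$ and $\|\tilde y\|_M^2+\frac12\|\tilde r\|^2$. Therefore
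$$
\mathcal L:=\|u\|_M^2-\langle Mu,y\rangle=\|y-u\|_M^2+\tfrac12\|r\|^2=\|\tilde y-u\|_M^2+\tfrac12\|\tilde r\|^2. \tag{8}
$$
At time $n$, $\mathcal L=\|(M+S)^{-1}Su\|_M^2$, which is the quantity to be bounded. We track the potential
$$\Phi=\mathcal L+20\omega X .$$
At time $0$, the vector $y$ minimizes $\|y-u\|_M^2+\frac12\|y\|_Q^2$. So $\mathcal L\le\frac12$, $X\le1$ and $\Phi_0\le21\omega$.

**Step 2: a stopping time.** Define the same quantities for the $n$ vectors $u^{(j)}=\sqrt{\Lambda/\mu_j}\,M^{-1}e_j$, which also satisfy $\|u^{(j)}\|_{I+Q}\le1$. Call time $t$ *regular* if (6) holds and $\Phi_t\le\epsilon_0\Lambda$ for all $n+1$ vectors. Let $t^*$ be the first irregular time, or $n$ if there is none.

Put $b_j=A_RGe_j$. At a regular time, (8) applied to $u^{(j)}$ gives
$$(1-\epsilon_0)\mu_j\le G_{jj}\le\mu_j,\qquad\|b_j\|^2\le2\epsilon_0\mu_j. \tag{9}$$
For each of the $n+1$ vectors, regularity and (8) also give $\|y\|,\|\tilde y\|\le2$ and $X\le\Lambda/\omega$.

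**Step 3: one increment.** Fix a regular time $t<n$ and any one of the $n+1$ vectors. Primes denote values at time $t+1$ when $\pi(t+1)=j$, and sums run over $j\in R$. Put
$$\psi_j=\langle a_j,r\rangle,\qquad h=\sum\mu_j\psi_j^2 .$$
By (7) and the Sherman–Morrison formula, $y'=y+\alpha_jGe_j$, where
$$\alpha_j=\frac{\psi_j-\frac12Q_{jj}y_j}{1-\beta_j},\qquad\beta_j=\langle a_j,b_j\rangle-\tfrac12Q_{jj}G_{jj}.$$
By (9), $|\beta_j|\le\sqrt{\mu_j}\le\frac12$. Writing $d_j=\alpha_j-\psi_j$, we obtain
$$|\alpha_j|\le2|\psi_j|+|y_j|,\qquad|d_j|\le2\sqrt{\mu_j}|\psi_j|+|y_j|,\qquad\sum d_j^2\le8(h+1).$$
The increments are
$$\mathcal L'-\mathcal L=-\alpha_j\tilde y_j,\qquad \xi_j:=r'-r=\alpha_j(b_j-G_{jj}a_j)-y_ja_j .$$
Let $w=G^TA_R^Tr$, so that $w_j=\langle r,b_j\rangle$. Since (9) gives $\|b_j-G_{jj}a_j\|\le2\sqrt{\epsilon_0\mu_j}$,
$$
\langle r,\xi_j\rangle=\alpha_j(w_j-G_{jj}\psi_j)-y_j\psi_j,\qquad\|\xi_j\|^2\le32\epsilon_0\mu_j\psi_j^2+8y_j^2. \tag{10}
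$$

**Step 4: the drift.** Let $q=\sum\psi_jw_j$. Because $N_t^Tw=A_R^Tr$,
$$q=\langle r,A_Rw\rangle=\|w\|_M^2+\tfrac12\|A_Rw\|^2 .$$
Cauchy–Schwarz gives both $q\le2X$ and $q\le\|A_R^Tr\|_{M^{-1}}^2$. The first implies $\|w\|^2\le2X/\Lambda$. Combining the two with weights $\frac14$ and $\frac34$, and using (6), gives
$$q\le\tfrac78(h+X).$$
Since $\sum y_j\psi_j=X$, equations (9) and (10) give
$$
\begin{aligned}
\sum\langle r,\xi_j\rangle&=q-\sum G_{jj}\psi_j^2-X+\sum d_j(w_j-G_{jj}\psi_j)\\
&\le-\tfrac18(h+X)+\epsilon_0h+\sqrt{8(h+1)}\,\frac{\sqrt{2X}+\sqrt h}{\sqrt\Lambda}.
\end{aligned}
$$
The last term is at most $5(h+X+1)/\sqrt\Lambda$. Also $\sum\|\xi_j\|^2\le32\epsilon_0h+32$. Hence
$$\sum(X'-X)\le-\tfrac15(h+X)+33 .$$
Next, $\|\tilde r\|^2\le2\mathcal L$ by (8), so
$$
\begin{aligned}
\sum(\mathcal L'-\mathcal L)&=-\langle r,\tilde r\rangle-\sum d_j\tilde y_j\\
&\le\sqrt{2X\mathcal L}+2\sqrt{8(h+1)}\ \le\ \omega X+\frac{\mathcal L}{2\omega}+h+9 .
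\end{aligned}
$$
These two estimates combine to give
$$
\sum(\Phi'-\Phi)\le-3\omega(h+X)+\frac{\Phi}{2\omega}+670\,\omega. \tag{11}
$$
The conditional mean of the increment is this sum divided by $n-t$, and $\sum_{t<n}1/(n-t)\le\omega$. Iterating (11) for the stopped process gives
$$\mathbb E\Phi_{t^*}\le e^{1/2}(21\omega+670\omega^2)\le1150\,\omega^2. \tag{12}$$

**Step 5: irregular times are rare.** At a regular time put $z_j=|y_j|+|\tilde y_j|+|w_j|+\mu_j|\psi_j|$. Then $z_j\le C$ and $\sum z_j^2\le C(1+h/\Lambda)$. Since $|\psi_j|\le\sqrt X$, Step 3 gives $|\Phi'-\Phi|\le C\omega(1+\sqrt X)z_j$. Using $X\le\Lambda/\omega$, we get
$$|\Phi'-\Phi|\le C\sqrt{\omega\Lambda},\qquad\sum(\Phi'-\Phi)^2\le C\omega^2(1+h+X).$$
Take $s=c/\sqrt{\omega\Lambda}$, with $c$ so small that $s|\Phi'-\Phi|\le1$ and $s\sum(\Phi'-\Phi)^2\le\omega(1+h+X)$. Use (11) and the inequality $e^v\le1+v+v^2$ for $|v|\le1$. The conditional mean of $e^{s(\Phi'-\Phi)}$ is then at most
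$$\exp\left(\frac s{n-t}\Big(\frac{\epsilon_0\Lambda}{2\omega}+671\omega\Big)\right).$$
Consequently
$$\mathbb Ee^{s\Phi_{t^*}}\le\exp\big(s(\epsilon_0\Lambda/2+692\omega^2)\big)\le\exp(3s\epsilon_0\Lambda/4).$$
For $C_0$ large enough, Markov's inequality gives
$$\mathbb P(\Phi_{t^*}>\epsilon_0\Lambda)\le e^{-s\epsilon_0\Lambda/4}=e^{-c\epsilon_0\sqrt{C_0}\,\omega/4}\le(en)^{-5}.$$
Take a union bound over the $n+1$ vectors, and over the times $t<n$ in Lemma 8. An irregular time exists with probability at most $n^{-2}$.

If there is no irregular time, then $\mathcal L_n=\Phi_{t^*}$. In all cases $\mathcal L_n\le\|Su\|^2_{M^{-1}}\le n^2$, by (5). So (12) gives $\mathbb E\mathcal L_n\le1150\omega^2+1$, which proves (4). ∎

## Appendix B. Proofs for Single Shuffle Case

*Proof (Theorem 1).* Let $D=\gamma^{-1}I-\frac12\operatorname{diag}(Q)$, so that $\frac12I\preceq D\preceq\gamma^{-1}I$, and let
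$$B=\gamma^{-1}I+T=D+\tfrac12Q+S .$$
One epoch maps $x$ to $\Gamma x=x-\Delta$, where $B\Delta=Qx$. The map $\Gamma$ does not increase $\|\cdot\|_Q$, because
$$\|x\|_Q^2-\|\Gamma x\|_Q^2=2\langle\Delta,B\Delta\rangle-\|\Delta\|_Q^2=2\|\Delta\|_D^2 .$$

Put $P=D+(K+\frac12)Q$, so that $B+KQ=P+S$, and let $y=(P+S)^{-1}Bx_0$. Then $x_0=y+K(I-\Gamma)y$. Summing the powers of $\Gamma$ gives
$$\bar x_K=\frac1K\sum_{k=1}^K\Gamma^ky+(\Gamma-\Gamma^{K+1})y .$$
Hence
$$\|\bar x_K\|_Q^2\le9\|y\|_Q^2\le\frac9K\|y\|_P^2. \tag{13}$$

We split $Bx_0=(D+Q/2)x_0+Sx_0$. By (5) and $P\succeq D+Q/2$,
$$\|(P+S)^{-1}(D+Q/2)x_0\|_P^2\le\|x_0\|^2_{D+Q/2}\le R_0^2/\gamma+F_0 .$$
For the other part, let $M=2\Lambda P\succeq\Lambda(I+Q)$ and $v=(M+S)^{-1}Sx_0$. Then $Sx_0=(P+S)v+(2\Lambda-1)Pv$, so (5) gives
$$\|(P+S)^{-1}Sx_0\|_P^2\le4\Lambda^2\|v\|_P^2=2\Lambda\|v\|_M^2 .$$
By Theorem 3, the right side has mean at most $C\omega^5(R_0^2+2F_0)$. Substituting both parts in (13) proves (3). ∎

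*Proof (Proposition 7).* Label the coordinates by their positions in the order. An update replaces $x_i$ by $(x_i-\mathbf 1^Tx)/2$, after which $\mathbf 1^Tx$ is minus the value just written. Both starting points have $\mathbf 1^Tx_0=0$. So each value written is the mean of that coordinate's old value and the value written one step earlier, the latter taken as $0$ at the first step.

Let $u(d)$ be the probability that a walk from $0$, with equally likely steps $1$ and $n$, visits $d$. The recursion is solved by
$$(x_{kn})_i=\sum_aP_k(i,a)\,(x_0)_a,\qquad P_k(i,a)=\tfrac12u\big((k-1)n+i-a\big).$$
The walk visits any $n$ consecutive integers at most twice in expectation. So $P_k$ has row and column sums at most $1$. Counting paths with $k-1$ long steps gives, for $0\le s\le n-a$,
$$P_k(a+s,a)\ge\binom{k-1+s}{s}2^{-k-s}=\mathbb P(W_k=s),$$
where $W_k$ is negative binomial with mean $k$ and variance $2k$.

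(a) For $n/4<i\le n/2$ and $k\le K$, Markov's inequality gives $\sum_{a\le i}P_k(i,a)\ge1-4K/n\ge0.92$. Hence $(x_{kn})_i\ge0.84$. It follows that $f(\bar x_K)\ge\frac14\cdot\frac n4\cdot0.84^2\ge F_0/6$, since $F_0=n/4$.

(b) Let $a$ and $a'$ be the random positions of the entries $+1$ and $-1$. Take $E\subseteq\{0,\dots,4K\}$ with $\mathbb P(W_k\in E)\ge\frac12$. Given $a'$, the position $a$ is uniform on $n-1$ values. So the sum of $x_{kn}$ over the positions in $a+E$ has mean at least
$$\frac12\Big(1-\frac{4K}n\Big)-\frac{|E|}{n-1}\ge\frac13 .$$
By Cauchy–Schwarz, a random vector $x$ with this property has $\mathbb Ef(x)\ge\frac14\mathbb E\|x\|^2\ge1/(36|E|)$.

For the last iterate, take $E=\{s\ge0:|s-K|\le2\sqrt K\}$. It is admissible by Chebyshev's inequality, and $|E|\le5\sqrt K$. For the average, take $E=\{0,\dots,4K\}$, which is admissible for all $k\le K$ and has $|E|\le5K$. ∎

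## Appendix C. Proofs for Periodic Shuffle Case

In this appendix,
$$B=I+T,\qquad g=Qx_0,\qquad V=g^T(I+Q)^{-1}g,\qquad G_t=(B+tQ)^{-1}\quad(t\ge0).$$
The symmetric part of $B$ is at least $\frac12(I+Q)$, so $\|G_t\|\le2$. We may assume $g\neq0$. The first lemma handles the large eigenvalues of $Q$.

**Lemma 9.** *The variable $Y_0=\|B^{-1}g\|^2$ satisfies $\mathbb P(Y_0\ge V/72)\ge1/288$.*

*Proof.* Run one serial epoch with $\gamma=1$, so that $Y_0=\sum_{j<n}\delta_j^2$. Put $\eta_j=\mathbb E\delta_j^2$ for $j<n$, and $\eta_n=0$. An update of coordinate $i$ applies the contraction $I-a_ia_i^T$ to $Ax$, and $\nabla_if(x)=\langle a_i,Ax\rangle$.

Fix $1\le j\le n$. The unvisited coordinates contribute $(n-j)\eta_j$ to $\mathbb E\|\nabla f(x_j)\|^2$. Now consider a visited coordinate $\pi(s)$, and omit its update. This changes $Ax_j$ by at most $|\delta_{s-1}|$. By exchangeability, the partial derivative in coordinate $\pi(s)$ at the modified point has mean square $\eta_{j-1}$. Therefore
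$$\mathbb E\|\nabla f(x_j)\|^2\le(n-j)\eta_j+2j\eta_{j-1}+2\,\mathbb EY_0 .$$
Averaging over $j$ shows that some fixed $j$ has $\mathbb E\|\nabla f(x_j)\|^2\le5\,\mathbb EY_0$.

The vector $u=(I+Q)^{-1}g$ satisfies $\|u\|^2\le V$ and $f(x_0)-f(x_0-u)\ge V/2$. Also $f(x_0)-f(x_j)\le Y_0$ and $\|x_j-x_0\|^2\le Y_0$. Convexity at $x_j$ and Cauchy–Schwarz now give
$$V/2\le\mathbb EY_0+\sqrt{5\,\mathbb EY_0}\,\big(\sqrt{\mathbb EY_0}+\sqrt V\big),$$
which forces $\mathbb EY_0\ge V/36$. Since $Y_0\le4V$ always, by (5), the claim follows. ∎

The next lemma shows that, with constant probability, no sequence of steps along the order can keep both the steps and the partial derivatives small.

**Lemma 10.** *There is an event of probability at least $c$, determined by $\pi$, on which*
$$
\mathcal D:=\sum_{j<pn}\big(\delta_j^2+|\nabla_{i(j)}f(x_j)|^2\big)\ \ge\ c\,\theta_pF_0
$$
*holds for all real numbers $\delta_0,\dots,\delta_{pn-1}$, where $x_{j+1}=x_j+\delta_je_{i(j)}$.*

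*Proof.* Let $t_*=p/(2\omega)$. Integrals in $t$ run over $[\Lambda,t_*]$, and are zero if $t_*\le\Lambda$. Put
$$Y=Y_0+\int\|G_tg\|^2\,dt .$$

**Step 1: $Y\le C\mathcal D$.** Let $\Delta_k=x_{kn}-x_{(k+1)n}$. The partial derivatives met in epoch $k$ form the vector $Qx_{kn}-T\Delta_k$. So
$$Qx_{kn}=B\Delta_k+\xi_k,\qquad\text{where}\quad\sum_{k<p}\|\xi_k\|^2\le2\mathcal D .$$
The case $k=0$ gives $Y_0\le C\mathcal D$.

Now multiply by $z^k$, where $z=t/(1+t)$, and sum over $k<p$. With $\hat\Delta=\sum z^k\Delta_k$ and $\hat\xi=\sum z^k\xi_k$, this gives
$$(1+t)(1-z^p)g=(B+tQ)\hat\Delta+\hat\xi-(1+t)z^pQ\sum_k\Delta_k .$$
We have $z^p\le e^{-p/(2t)}\le e^{-1}$ and $\|G_tQ\|=\|I-G_tB\|/t\le3n/t$. Thus
$$\|G_tg\|^2\le C\,\frac{\|\hat\Delta\|^2+\|\hat\xi\|^2}{(1+t)^2}+Cn^2\,\frac p{t^2}\,e^{-p/t}\,\mathcal D .$$
The second term integrates to at most $Cn^2e^{-2\omega}\mathcal D\le C\mathcal D$. For the first, note that $dz=dt/(1+t)^2$. Hilbert's inequality gives
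$$\int_0^1\|\hat\Delta\|^2dz=\sum_{k,k'}\frac{\langle\Delta_k,\Delta_{k'}\rangle}{k+k'+1}\le4\sum_k\|\Delta_k\|^2,$$
and likewise for $\hat\xi$.

**Step 2: $Y$ is often large.** For $t\ge\Lambda$, let
$$M_t=\Lambda I+(t+\tfrac12)Q\succeq\Lambda(I+Q),\qquad u_t=M_t^{-1}g,\qquad v_t=(M_t+S)^{-1}Su_t .$$
The matrices $M_t+S$ and $B+tQ$ differ by a diagonal matrix of norm at most $\Lambda$, and $\|(M_t+S)^{-1}\|\le1/\Lambda$. Hence
$$\|u_t-v_t\|=\|(M_t+S)^{-1}g\|\le2\|G_tg\|. \tag{14}$$
Let $W=\int\|u_t\|^2dt$. Treating separately the eigenvalues of $Q$ below and above $1$ gives $\int\|u_t\|_Q^2dt\le W+V$. By Theorem 3,
$$\mathbb E\int\|v_t\|^2dt\le\frac{1200\,\omega^2}{\Lambda}(2W+V)\le\frac{2W+V}{100}.$$
If $W\ge V$, then $\int\|v_t\|^2dt\le W/4$ with probability at least $\frac12$, and on that event (14) gives $Y\ge W/16$. If $W<V$, we use Lemma 9. In both cases, $Y\ge c(V+W)$ with probability at least $1/288$.

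**Step 3: $V+W\ge c\theta_pF_0$.** Let $g_\lambda$ be the component of $g$ in the eigenspace of $\lambda\ge l$. Then $2F_0=\sum_\lambda\|g_\lambda\|^2/\lambda$, and
$$V+W=\sum_\lambda\frac{\|g_\lambda\|^2}{\lambda}\left[\frac\lambda{1+\lambda}+\int\frac{\lambda\,dt}{(\Lambda+(t+\frac12)\lambda)^2}\right].$$
There are three cases.

- If $\lambda\ge\frac12$, the first term in the bracket is at least $\frac13$.
- If $\lambda<\frac12$ and $t_*\le2\Lambda$, that term is at least $\lambda/2\ge p\lambda/(8\omega\Lambda)$.
- Otherwise $t'=\min\{t_*,\Lambda/\lambda\}\ge2\Lambda$. The integral over $[t'/2,t']$ is then at least
$$\frac{\lambda t'}{18\Lambda^2}=\min\left\{\frac{p\lambda}{36\omega\Lambda^2},\ \frac1{18\Lambda}\right\}.$$

Since $\Lambda=C_0\omega^3$, the bracket is at least $c\theta_p$ in every case. ∎

*Proof (Theorems 4 and 6).* Consider one period, and define
$$\rho=\max_j\sum_{0<|d-j|\le\tau}|Q_{i(j)i(d)}|,$$
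with $\rho=0$ for the serial method. Write $\nabla_{i(j)}f(x_j)=-\delta_j/\gamma+\chi_j$. By (2),
$$|\chi_j|\le\sum_{0<|d-j|\le\tau}|Q_{i(j)i(d)}|\,|\delta_d| .$$
The coefficient matrix here is symmetric, with row sums at most $\rho$. So $\|\chi\|\le\rho\|\delta\|$ for every choice of the sets $J(j)$.

Call the period *good* if $\rho\le1/(4\gamma)$. In a good period, $\mathcal D\le3\|\delta\|^2/\gamma^2$, and
$$
f(x_0)-f(x_{pn})=-\sum_j\Big(\delta_j\nabla_{i(j)}f(x_j)+\tfrac12Q_{i(j)i(j)}\delta_j^2\Big)\ge\frac{\|\delta\|^2}{4\gamma}\ge\frac{\gamma\mathcal D}{12}.
$$
Lemma 10 therefore gives
$$\mathbb E\big[(f(x_{pn})-f^*)\,1_{\rm good}\big]\le(1-c\gamma\theta_p)F_0 .$$
Each order is independent of the starting point of its period, so by induction
$$\mathbb E\big[(f(x^{(m)})-f^*)\,1_{\text{all }m\text{ periods are good}}\big]\le(1-c\gamma\theta_p)^mF_0. \tag{15}$$
Serial periods are always good. This proves Theorem 4.

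For Theorem 6, note that $2\tau\le2\sqrt n<n$. The $2\tau$ cyclic neighbors of a coordinate $i$ form a uniformly random subset of the other coordinates. Let $\rho_i$ be the sum of $|Q_{ik}|$ over these neighbors, so that $\rho\le\max_i\rho_i$. Its terms lie in $[0,1]$, and
$$\mathbb E\rho_i\le2\tau L_{\rm res}/\sqrt{n-1}\le3 .$$
A convex function of a sum sampled without replacement has mean at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{\rho_i}\le e^{3(e-1)}\le e^6$. Since $1/(4\gamma)\ge6+\ln(2nm/\eta)$, all $m$ periods are good except with probability $\eta/2$. Markov's inequality applied to (15) completes the proof. ∎
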